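# ALMOST EVERYWHERE CONSISTENCY OF LEAST-SQUARES TRIGONOMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed at $n$ equidistant points of $[0,2\pi]$ with centred uncorrelated errors of constant positive variance, and is estimated by the least-squares trigonometric polynomial of degree $N(n)/2$. For any modulus of continuity $\omega$ and any nondecreasing sequence of even numbers $N(n)\le n/2-1$, it is shown that the pointwise mean-square error tends to zero almost everywhere for all periodic $f\in H^\omega$ if and only if
$$N(n)\to\infty,\qquad N(n)/n\to0,\qquad \int_{1/(nN(n))}^{1/n}\frac{\omega(t)}{t}\,dt\to0 .$$
Otherwise there is $f\in H^\omega$ for which consistency fails almost everywhere. Under the same assumptions, the exact order of the worst integrated mean-square error over $H^\omega$ is found when the supremum over all sample sizes $k\ge n$ is taken under the integral sign.

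*Mathematics Subject Classification*: 62G08, 62G20, 42A15, 42A20.

*Key words and phrases*: least squares method, discrete Fourier sum, aliasing, modulus of continuity, maximal inequality, consistent estimator.

**1. Introduction.** Suppose that the data are $y_j=f(x_{jn})+\eta_j$, $j=1,\dots,n$, where $x_{jn}=2\pi(j-1)/n$, the function $f:[0,2\pi]\to\mathbb R$ is unknown, and the errors $\eta_j$ are centred and uncorrelated with variance $\sigma^2>0$. For $N=2m$, $2\le N<n$, the least-squares trigonometric polynomial of degree at most $m$ is
$$\widehat f_{N,n}(x)=\frac1n\sum_{j=1}^n y_jD_m(x-x_{jn}),\qquad D_m(t)=\sum_{|k|\le m}e^{ikt}=\frac{\sin (m+\frac12)t}{\sin (t/2)} .$$
Its expectation is the discrete Fourier sum $S_{m,n}f(x)=n^{-1}\sum_jf(x_{jn})D_m(x-x_{jn})$. The mean of $D_m^2$ over the design equals $2m+1$, so
$$E(f(x)-\widehat f_{N,n}(x))^2=(f(x)-S_{m,n}f(x))^2+\sigma^2\frac{N+1}{n}. \tag{1}$$

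Throughout, $N(n)=2m(n)$, $n\ge6$, is a sequence of even natural numbers with $N(n)+1\le n/2$. We put $N_*(n)=\min_{k\ge n}N(k)$ and
$$\mathcal E_n(x)=E(f(x)-\widehat f_{N(n),n}(x))^2,\qquad R_n^*(f)=\frac1{2\pi}\int_0^{2\pi}\sup_{k\ge n}\mathcal E_k(x)\,dx .$$
We call $R_n^*(f)$ the integrated maximal mean-square error. If it tends to zero, then so does the ordinary integrated mean-square error, and $\mathcal E_n(x)\to0$ almost everywhere.

Let $\omega$ be a modulus of continuity, i.e. a nonzero continuous nondecreasing subadditive function on $[0,\infty)$ with $\omega(0)=0$. In particular $\omega(\lambda\delta)\le(1+\lambda)\omega(\delta)$. The class $H^\omega$ consists of the real $2\pi$-periodic functions with $|f(x)-f(y)|\le\omega(|x-y|)$. Define
$$\Omega(n,N)=\int_{1/(nN)}^{1/n}\frac{\omega(t)}t\,dt=\int_1^N\omega\Big(\frac1{nu}\Big)\frac{du}u,\qquad \Omega_n=\Omega(n,N(n)).$$

Popiński [8] proved integrated and pointwise mean-square consistency for absolutely continuous $f$, under the conditions $N^{3/2}/n\to0$ and $N^2/n\to0$ respectively, with $N\to\infty$. Section 2 weakens both conditions to $N/n\to0$. Our main results, Theorems 4.1 and 5.1, concern continuous functions which need not have bounded variation. They show that, for nondecreasing $N(n)$, the quantity $\Omega_n$ is exactly what separates almost everywhere consistency on $H^\omega$ from integrated consistency.

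The measure $|A|$ of a subset of the circle, the norms $\|\cdot\|_p$ and convolutions all refer to $dx/2\pi$. The letters $c,C$ stand for positive absolute constants, which may change from line to line. We write $\gamma_k$ for the complex Fourier coefficients of $f$ and $S_mf$ for its Fourier sums. The Fejér kernel $F_h$ has coefficients $(1-|k|/h)_+$. The de la Vallée Poussin kernel $\Pi_h=2F_{2h}-F_h$ has coefficients equal to $1$ for $|k|\le h$.

Two classical facts will be used repeatedly (see [12]). The first is Jackson's theorem: each $f\in H^\omega$ is within $C\omega(1/l)$ of a trigonometric polynomial of degree at most $l$, in the uniform norm. The second concerns the grids $G(n,\theta)=\{t \bmod 2\pi: nt+\theta\in2\pi\mathbb Z\}$. If $\Phi$ is a trigonometric polynomial of degree at most $d$, then
$$\frac1n\sum_{t\in G(n,\theta)}|\Phi(x-t)|\le\|\Phi\|_1+\frac{2\pi}n\|\Phi'\|_1\le\Big(1+\frac{2\pi d}n\Big)\|\Phi\|_1 \tag{2}$$
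by Bernstein's inequality. In particular, $\|S_{m,n}f\|_\infty\le C\|f\|_\infty\log N$.

**2. Regression functions of bounded variation.** Let $f$ have bounded variation on $[0,2\pi]$. Extend it periodically from $[0,2\pi)$, and let $v$ be its variation over a period. The step function equal to $f(x_{jn})$ on $[x_{jn}-\pi/n,x_{jn}+\pi/n)$ is within $v/n$ of $f$ in $L^1$. Its Fourier coefficients are $s_k\gamma_{kn}$, where
$$\gamma_{kn}=\frac1n\sum_{j=1}^nf(x_{jn})e^{-ikx_{jn}},\qquad s_k=\frac{\sin(\pi k/n)}{\pi k/n},\qquad s_0=1 .$$
For $|k|\le n/2$ we have $s_k\ge2/\pi$, $1-s_k\le Ck^2/n^2$ and $|k\gamma_k|\le v$. Hence $|\gamma_{kn}-\gamma_k|\le Cv/n$, and
$$\|S_{m,n}f-S_mf\|_\infty\le CvN/n. \tag{3}$$
The Carleson–Hunt inequality $\|\sup_l|S_lg|\|_2\le C\|g\|_2$ (see [1], [4]), applied to $g=f-S_mf$, gives $\|\sup_{l\ge m}|S_lf-f|\|_2^2\le Cv^2/m$. Together with (1) and (3) this yields
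$$R_n^*(f)\le \frac{Cv^2}{N_*(n)}+C\sup_{k\ge n}\Big(v^2\frac{N(k)^2}{k^2}+\sigma^2\frac{N(k)}k\Big).$$
If $f$ is also continuous on $[0,2\pi]$, then $S_mf\to f$ uniformly on compact subsets of $(0,2\pi)$ by the Dirichlet–Jordan theorem. We have thus proved the following.

THEOREM 2.1. *Let $f$ have bounded variation on $[0,2\pi]$, and let $N(n)\to\infty$ and $N(n)/n\to0$. Then $R_n^*(f)\to0$. If $f$ is also continuous, then $\mathcal E_n(x)\to0$ uniformly on $[\delta,2\pi-\delta]$ for each $\delta\in(0,\pi)$.*

This contains Theorems 3.1 and 4.1 of [8], and by (1) the condition $N(n)/n\to0$ cannot be relaxed. Estimate (3) is of a standard kind. It has no counterpart for general continuous functions, which require a different method.

**3. A maximal inequality for discrete Fourier sums.** In this section $f$ is a trigonometric polynomial of degree at most $\nu$ with $\|f\|_\infty\le1$. We shall bound $S_{m,n}f(x)$ for all $m$ and $n$ at once.

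We use the variation norm Carleson theorem [6, Theorem 1.1]. It states that for $r>2$ and $r/(r-1)<p<\infty$,
$$\Big\|\sup_{K,\ l_0<\dots<l_K}\Big(\sum_{s=1}^K|S_{l_s}g-S_{l_{s-1}}g|^r\Big)^{1/r}\Big\|_p\le C_{p,r}\|g\|_p .$$
Put
$$V(x)=\sup\Big(\sum_s\Big|\sum_{k\in J_s}\gamma_ke^{ikx}\Big|^3\Big)^{1/3},$$
the supremum being over finite families of disjoint intervals $J_s\subset\mathbb Z$. Let $V^*$ be the Hardy–Littlewood maximal function of $V$. Since $V$ is continuous, $V\le V^*$. Taking $r=3$, $p=6$ and $g(x)=e^{i(\nu+1)x}f(x)$, we obtain
$$\|V\|_6\le\|V^*\|_6\le C. \tag{4}$$

For integers $1\le h\le H$ let
$$\psi_h(k)=\max(-1,\min(1,k/h)),\qquad q_{h,H}=\psi_h-\psi_H,\qquad Q_{h,H}(t)=\sum_kq_{h,H}(k)e^{ikt}.$$
The sequence $q_{h,H}$ vanishes for $|k|\ge H$. Moreover $Q_{h,H}=Q_{1,H}-Q_{1,h}$, and $Q_{1,H}$ is a multiple of the conjugate Fejér kernel:
$$Q_{1,H}(t)=i\Big(\cot\frac t2-\frac{\sin Ht}{2H\sin^2(t/2)}\Big).$$
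Hence, for $0<|t|\le\pi$,
$$|Q_{h,H}(t)|\le C\min\Big(H,\frac1{|t|},\frac1{ht^2}\Big),\qquad \|Q_{h,H}\|_1\le C\log\frac{2H}h. \tag{5}$$

For integers $n\ge1$, $a$ and real $\theta$, define
$$U_{h,H}(x;n,a,\theta)=\frac1n\sum_{t\in G(n,\theta)}f(t)e^{ia(x-t)}Q_{h,H}(x-t).$$
Then $U_{h,H}=U_{h,h'}+U_{h',H}$ for $h\le h'\le H$. By (2) and (5),
$$|U_{h,H}(x;n,a,\theta)|\le C\log(2H/h)\qquad\text{if } H\le2n. \tag{6}$$
The mean of $e^{ipt}$ over $G(n,\theta)$ is $e^{-ij\theta}$ if $p=jn$, and is zero if $n\nmid p$. This gives the aliasing formula
$$U_{h,H}(x;n,a,\theta)=\sum_{j\in\mathbb Z}e^{-ij(nx+\theta)}\,\Gamma_{h,H}(x,jn+a), \tag{7}$$
where $\Gamma_{h,H}(x,\xi)=\sum_kq_{h,H}(k-\xi)\gamma_ke^{ikx}$. The total variation of $q_{h,H}$ is at most $4$, and that of its first difference is at most $4/h$. Summation by parts therefore gives, for integers $\xi,\xi'$,
$$|\Gamma_{h,H}(x,\xi)|\le4V(x),\qquad |\Gamma_{h,H}(x,\xi)-\Gamma_{h,H}(x,\xi')|\le4V(x)\frac{|\xi-\xi'|}h. \tag{8}$$

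Finally, comparing coefficients shows that for $1\le m<n/2$,
$$D_m(t)=\tfrac12(e^{-imt}-e^{imt})Q_{1,n}(t)+\frac{(n+m)F_{n+m}(t)-(n-m)F_{n-m}(t)}{2n}+\cos mt .$$
The last two terms form a polynomial of degree at most $2n$ and $L^1$ norm at most $2$. Thus by (2),
$$|S_{m,n}f(x)|\le|U_{1,n}(x;n,m,0)|+|U_{1,n}(x;n,-m,0)|+C. \tag{9}$$

For one fixed grid, the following estimate comes from the theory of the conjugate function.

LEMMA 3.1. *Fix $n,a,\theta$, an arc $I$ and $\lambda>0$. The set of $y\in I$ such that $|U_{h,H}(y;n,a,\theta)|>\lambda$ for some integers $1/|I|\le h\le H\le2n$ has measure at most $Ce^{-c\lambda}|I|$.*

Proof. Let $g(y)=n^{-1}\sum_{t\in G(n,\theta)}f(t)e^{-iat}\Pi_{2n}(y-t)$. Then $|g|\le C$ by (2), and $|U_{h,H}|=|g*Q_{h,H}|$ for $H\le 2n$. Let $g_1$ equal $g$ on the concentric arc $3I$ and zero elsewhere. By (5),
$$|(g-g_1)*Q_{h,H}|\le \frac{C}{h|I|}\le C\qquad\text{on } I .$$
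Also $g_1*Q_{h,H}=i(F_H-F_h)*\widetilde g_1$, where $\widetilde g_1$ is the conjugate function. This is dominated by a constant multiple of the Hardy–Littlewood maximal function of $\widetilde g_1$. By M. Riesz's theorem, the $L^p$ norm of that maximal function is at most $Cp\|g_1\|_p\le Cp|I|^{1/p}$ for $p\ge2$. For large $\lambda$, apply Chebyshev's inequality with $p$ a small multiple of $\lambda$. For bounded $\lambda$ the assertion is trivial. ∎

THEOREM 3.1. *For every trigonometric polynomial $f$ of degree at most $\nu$ with $\|f\|_\infty\le1$ there is a function $W$ with values in $[0,\infty]$ such that $\|W\|_2\le C$ and*
$$|S_{m,n}f(x)|\le W(x)+C\log^+(\nu/n)\qquad\text{for all } x \text{ and all } 1\le m<n/2 .$$

Proof. Let $B\ge B_0$ be a power of two, where $B_0\ge16$ is a sufficiently large absolute constant, also a power of two. We construct a set $X_B$ with $|X_B|\le C/B$ such that
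$$|U_{1,n}(x;n,a,0)|\le C(V(x)+\log B) \tag{10}$$
whenever $x\notin X_B$, $V^*(x)\le B$, $\nu\le Bn$ and $|a|\le n/2$.

This suffices. Indeed, let $B(x)\ge B_0$ be the least power of two such that $V^*(x)\le B(x)$ and $x\notin X_B$ for all $B\ge B(x)$, with $B(x)=\infty$ if there is none. By (4), $|\{x:B(x)>B\}|\le C/B$, so $\|\log B(\cdot)\|_2\le C$. Apply (9) and (10) with the least power of two $B\ge\max(B(x),\nu/n)$. The theorem follows with $W(x)=C(V(x)+\log B(x))$.

*Step 1: tiles.* A dyadic interval of length $h=2^l$, $l\ge0$, is a set $J=[ph,(p+1)h)\cap\mathbb Z$ with $p\in\mathbb Z$. For such $J$ let
$$o_J(x)=\max_{J'}\Big|\sum_{k\in J'}\gamma_ke^{ikx}\Big|,$$
where $J'$ runs over all subintervals of $J$. A *tile* is a pair $(I,J)$, where $J$ is a dyadic interval of length $h$ and $I$ is a half-open dyadic arc with $|I|=1/(B^3h)$. It is *active* if $o_J>1/B$ everywhere on $I$. We claim that
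$$x\in I,\quad V^*(x)\le B,\quad o_J(x)>2/B\quad\Longrightarrow\quad (I,J)\text{ is active}. \tag{11}$$

To see this, let $g(y)=\sum_{k\in J'}\gamma_ke^{i(k-ph)y}$. Then $|g|\le V$, $g'=g*\Pi_h'$, and $|\Pi_h'(t)|\le C\min(h^2,t^{-2})$ for $|t|\le\pi$. Hence $|g'|\le ChV^*(x)$ within distance $1/h$ of $x$, and in particular on $I$. So $g$ varies on $I$ by at most $C/B^2\le1/B$, which proves (11).

An active tile $(I,J)$ is *primary* if there is no other active tile $(I',J')$ with $I'\supset I$ and $J'\subset J$. For every active tile $(I,J)$ there is a primary one with $I'\supset I$ and $J'\subset J$: take $J'$ as short as possible. If the arcs of two distinct primary tiles meet, then their intervals are disjoint. Consequently, a point $y$ lies in the arcs of at most $(BV(y))^3$ primary tiles. Summing over ordered pairs of primary tiles $(I',J')$, $(I'',J'')$ with $I'\subset I''$, we get from (4)
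$$\sum|I'|\le\|(BV)^6\|_1\le CB^6. \tag{12}$$

*Step 2: the exceptional set.* Let $\kappa$ be a list consisting of a pair of tiles as in (12), two distinct integers $j',j''\in[-4B,4B]$, and a multiple $\theta_\kappa\in[0,2\pi)$ of $2\pi/B^3$. With $\lambda'=\min J'$ and $\lambda''=\min J''$, put
$$n_\kappa=\Big\lfloor\frac{\lambda'-\lambda''}{j'-j''}\Big\rfloor,\qquad a_\kappa=\lambda'-j'n_\kappa ,$$
and discard $\kappa$ if $n_\kappa<1$. Consider the set described in Lemma 3.1 for the parameters $n_\kappa,a_\kappa,\theta_\kappa$, the arc $I'$ and the level $C_1\log B$. If the absolute constant $C_1$ is large enough, its measure is at most $CB^{-12}|I'|$.

Let $X_B$ be the union of these sets over all $\kappa$. There are at most $CB^5$ triples $(j',j'',\theta_\kappa)$, so (12) gives $|X_B|\le C/B$.

*Step 3: removing the narrow frequency windows.* Fix $x,n,a$ as in (10), and put $\xi_j=jn+a$. Unless stated otherwise, $U_{h,H}$ now means $U_{h,H}(x;n,a,0)$. For $H\le n$, only the terms with $|j|\le4B$ occur in (7). This remains true if $(n,a)$ is replaced by any $(n',a')$ with $n'\ge n/2$ and $|a'|\le n$.

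Call an index $j\in[-4B,4B]$ *$h$-critical* if $o_J(x)>2/B$ for some dyadic interval $J$ of length $h$ which meets $[\xi_j-h,\xi_j+h]$. At most three such intervals meet this segment. Summation by parts on each of them shows that $|\Gamma_{1,h}(x,\xi_j)|\le C/B$ if $j$ is not $h$-critical.

Let $h\ge1$ be the least power of two such that either $h>n$ or at least two indices are $h$-critical. Put $h_0=\max(1,h/2)\le n$ and $h_1=B^3h$. Either $h_0=1$, in which case $U_{1,h_0}=0$, or at most one index is $h_0$-critical. Thus by (7) and (8),
$$|U_{1,h_0}|\le4V(x)+C .$$
If $h_1>n$, then $|U_{h_0,n}|\le C\log B$ by (6), and (10) follows. If $h_1\le n$, then (6) gives $|U_{h_0,h_1}|\le C\log B$, and it remains to estimate $U_{h_1,n}$.

*Step 4: changing the grid.* Now $h\le n/B^3$, so there are two distinct $h$-critical indices $j',j''$. Let $I$ be the dyadic arc of measure $1/h_1$ containing $x$. By (11), the two corresponding intervals form active tiles with $I$. Passing to primary tiles, we obtain $(I',J')$ and $(I'',J'')$ such that
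$$I\subset I'\cap I'',\qquad|\lambda'-\xi_{j'}|\le2h,\qquad|\lambda''-\xi_{j''}|\le2h .$$
After relabelling we may assume that $I'\subset I''$.

These data determine $n_\kappa$ and $a_\kappa$. We have $|n_\kappa-n|\le4h$, and for $|j|\le4B$,
$$|jn_\kappa+a_\kappa-\xi_j|=|\lambda'-\xi_{j'}+(j-j')(n_\kappa-n)|\le34Bh .$$
In particular $n_\kappa\ge n/2$ and $|a_\kappa|\le n$. Choose $\theta_\kappa$ so that $n_\kappa x+\theta_\kappa$ is within $2\pi/B^3$ of $nx$ modulo $2\pi$. By (7) and (8),
$$|U_{h_1,n}-U_{h_1,n}(x;n_\kappa,a_\kappa,\theta_\kappa)|\le CV(x)\sum_{|j|\le4B}\Big(\frac{|j|}{B^3}+\frac{Bh}{h_1}\Big)\le \frac{CV(x)}{B}\le C .$$
Since $x\in I'\setminus X_B$ and $1/|I'|\le h_1\le n\le2n_\kappa$, we also have $|U_{h_1,n}(x;n_\kappa,a_\kappa,\theta_\kappa)|\le C_1\log B$. This proves (10). ∎

The selection of large frequencies and the removal of an exceptional set follow the pattern of Carleson [1], and the use of maximal tiles comes from Fefferman [2]. The additional point here is that a single large alias can be bounded by $V(x)$, whereas two large aliases approximately determine the grid.

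**4. Convergence of the integrated maximal mean-square error.** We split functions into levels on which $\omega$ halves, a device familiar from the work of Oskolkov [7]. Given $\tau_0>0$, choose $\tau_0>\tau_1>\dots$ with
$$\omega(\tau_s)=w_s:=2^{-s}\omega(\tau_0).$$
Suppose that $\tau_0\ge1/n$ and $u\ge1$. The sum of the $w_s$ with $\tau_s<1/(nu)$ is twice its first term, so it lies between $\omega(1/(nu))$ and $2\omega(1/(nu))$. Integrating over $[1,N]$ with respect to $du/u$ gives
$$\Omega(n,N)\le\sum_{s\ge1}w_s\min\Big(\log^+\frac1{n\tau_s},\log N\Big)\le2\,\Omega(n,N). \tag{13}$$

Let $f\in H^\omega$ and $m_0\ge1$, and take $\tau_0=1/m_0$. Jackson's theorem provides polynomials $T_s$ of degree at most $1/\tau_s$ with $\|f-T_s\|_\infty\le Cw_s$. Then $f=T_0+\sum_{s\ge1}f_s$, where $f_s=T_s-T_{s-1}$ and $\|f_s\|_\infty\le Cw_s$. For $m_0\le m<n/2$ we have $S_{m,n}T_0=T_0$. Theorem 3.1 and the bound following (2) give
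$$|S_{m,n}f_s(x)|\le Cw_s\Big(W_s(x)+\min\Big(\log^+\frac1{n\tau_s},\log N\Big)\Big),\qquad\|W_s\|_2\le C .$$
Put $W=C\sum_{s\ge1}w_s(1+W_s)$. Summing over $s$ and using (13), we get
$$|S_{m,n}f(x)-f(x)|\le W(x)+C\,\Omega(n,2m),\qquad\|W\|_2\le C\omega(1/m_0), \tag{14}$$
for all $x$ and all $m_0\le m<n/2$. The function $W$ depends only on $f$, $\omega$ and $m_0$. With $m_0=N_*(n)/2$, it follows from (1) that for every sequence $N(n)$,
$$R_n^*(f)\le C\Big[\omega^2\Big(\frac1{N_*(n)}\Big)+\sup_{k\ge n}\Big(\Omega_k^2+\sigma^2\frac{N(k)}k\Big)\Big]. \tag{15}$$

The next lemma shows that the term $\Omega_k$ is really present. As in the divergence examples of Grünwald [3] and Marcinkiewicz [5], different arcs are served by different grids.

LEMMA 4.1. *Let the sequence $N(\cdot)$ be nondecreasing, and fix $n$. There are a random function $g$ and a nonrandom function $\rho\ge0$ with $\|\rho\|_1\le C\omega(1/n)$ such that:*

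(i) *all realizations of $g$ belong to $H^\omega$, satisfy $\|g\|_\infty\le C\omega(1/n)$, and have a common finite Lipschitz constant;*

(ii) *for each $x$ there is a nonrandom $k\in(n,2n]$ such that, for every real $\zeta$,*
$$\Pr\big(|S_{m(k),k}\,g(x)-g(x)+\zeta|\ge c\,\Omega_n-\rho(x)\big)\ge1/3 .$$

Proof. Put $N=N(n)$ and $M=\lfloor N^{1/3}\rfloor$. For $r=1,\dots,M$ let
$$z_r=2\pi r/M,\qquad k_r=n+r,\qquad\alpha_r=m(k_r)+\tfrac12 ,$$
and let $z_0=0$. Our assumptions on the sequence give $M\le2\alpha_r\le k_r/2$. Let $\varphi_1,\dots,\varphi_M$ be independent and uniformly distributed on $[0,2\pi)$. Write $\langle u\rangle=\operatorname{dist}(u,2\pi\mathbb Z)$.

*Step 1: one level.* For an integer $L$ with $3\le L\le M/4$, let $\chi$ be the periodic function equal to $\big(\min(1,\,Mt/2\pi,\,L-Mt/2\pi)\big)_+$ on $[0,2\pi]$. Define
$$b_r(t)=\chi(t-z_r)\big(1-L^2\langle k_rt\rangle\big)_+,\qquad d_r=\Big(b_r-\max_{r'\ne r}b_{r'}\Big)_+,$$
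$$g_L(t)=\sum_{r=1}^Md_r(t)\cos(\alpha_r(t-z_r)+\varphi_r),$$
where in the $r$th term $t$ is taken in $[z_r,z_r+2\pi)$. Each term is periodic and has Lipschitz constant at most $CnL^2$. At each point at most one $d_r$ is nonzero. Hence $|g_L|\le1$, and $g_L$ has Lipschitz constant at most $CnL^2$.

Fix $x\in[z_{r-1},z_r)$, and write $k=k_r$, $\alpha=\alpha_r$. The $r$th term of $g_L$ contributes $\operatorname{Re}(e^{i\varphi_r}Z_L)$ to $S_{m(k),k}\,g_L(x)$, where
$$Z_L=\frac1k\sum_{t\in G(k,0)}d_r(t)e^{i\alpha(t-z_r)}\frac{\sin\alpha(t-x)}{\sin((t-x)/2)} .$$
We have $0<t-x<\pi$ wherever $d_r(t)\neq0$. Therefore
$$\operatorname{Im}\big(e^{i\alpha(z_r-x)}Z_L\big)\ge\frac1k\sum_{t\in G(k,0)}d_r(t)\frac{1-\cos2\alpha(t-x)}{t-x}, \tag{16}$$
and all terms on the right are nonnegative.

Let $\Lambda$ be the set of points of $G(k,0)$ in $[z_r+2\pi/M,\ z_r+2\pi(L-1)/M]$. Comparison with an integral gives
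$$\frac1k\sum_{t\in\Lambda}\frac1{t-x}\ge\frac{\log L}{2\pi}-C .$$
Sums of $\cos2\alpha(t-x)$ over consecutive grid points are bounded by $1/\sin(2\pi\alpha/k)\le k/(2M)$. On $\Lambda$ the weights $1/(k(t-x))$ decrease and are at most $M/(2\pi k)$. Summation by parts thus yields
$$\frac1k\sum_{t\in\Lambda}\frac{1-\cos2\alpha(t-x)}{t-x}\ge\frac{\log L}{2\pi}-C. \tag{17}$$

For $t\in\Lambda$ we have $b_r(t)=1$ and $\langle k_{r'}t\rangle=\langle(r'-r)t\rangle$. Moreover, $\chi(t-z_{r'})>0$ only if the cyclic distance between $r$ and $r'$ is less than $L$. Hence $d_r(t)=1$ unless $t$ belongs to
$$A_L=\{t:\langle lt\rangle<L^{-2}\text{ for some } l\in\{1,\dots,L\}\cup\{M-L,\dots,M-1\}\}.$$
This set has measure at most $1/L$ and is a union of at most $M^2$ arcs. Since $n\ge M^3$, its $2\pi/n$-neighbourhood $A_L'$ has measure at most $C/L$. Comparing each term with the integral over $[t,t+2\pi/k]$, we find that
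$$\frac2k\sum_{t\in\Lambda\cap A_L}\frac1{t-x}\le\rho_L(x):=C\int_{2\pi/M}^{2\pi(L+1)/M}\mathbf 1_{A_L'}(x+u)\frac{du}u .$$
By Fubini's theorem, $\|\rho_L\|_1\le CL^{-1}\log(L+1)\le C$. Now (16) and (17) give
$$\operatorname{Im}\big(e^{i\alpha(z_r-x)}Z_L\big)\ge\frac{\log L}{2\pi}-C-\rho_L(x). \tag{18}$$

*Step 2: adding the levels.* Take $\tau_0=1/n$, and put
$$L_s=\big\lfloor\min\big((2^sn\tau_s)^{-1/2},M/4\big)\big\rfloor,\qquad g=c_0{\sum}'w_sg_{L_s}.$$
Here $\sum'$ runs over the $s\ge1$ with $L_s\ge3$, and may be empty. The same phases $\varphi_r$ are used for all $s$.

Since $nL_s^2\le2^{-s}/\tau_s$, for $|t-t'|=\delta>0$ we have
$$|g(t)-g(t')|\le2c_0\sum_{\tau_s\le\delta}w_s+Cc_0\sum_{\tau_s>\delta}2^{-s}\frac{\omega(\tau_s)\,\delta}{\tau_s}\le Cc_0\,\omega(\delta).$$
So $g\in H^\omega$ if $c_0$ is a small absolute constant. The other assertions of (i) follow from $\sum_{s\ge1} w_s=\omega(1/n)$ and $L_s\le M$.

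For every $s\ge1$,
$$\log\max(L_s,3)\ge\tfrac13\min\Big(\log\frac1{n\tau_s},\log N\Big)-Cs .$$
Hence (13) gives $\sum'w_s\log L_s\ge\Omega_n/3-C\omega(1/n)$. By (18), the number $Z=c_0\sum'w_sZ_{L_s}$ satisfies
$$\tfrac12|Z|\ge c\,\Omega_n-C\omega(1/n)-{\sum}'w_s\rho_{L_s}(x).$$

Finally, $S_{m(k),k}\,g(x)+\zeta=\operatorname{Re}(e^{i\varphi_r}Z)+Y$, with $Y$ independent of $\varphi_r$. Each of the events $\pm\operatorname{Re}(e^{i\varphi_r}Z)\ge|Z|/2$ has probability at least $1/3$. Given $Y$, on one of them the sum has modulus at least $|Z|/2$. As $|g(x)|\le C\omega(1/n)$, assertion (ii) holds with $\rho=C\omega(1/n)+\sum'w_s\rho_{L_s}$. ∎

Let now $N(\cdot)$ be nondecreasing, and let $R=\sup_{f\in H^\omega}R_n^*(f)$. By (1), $R\ge\sigma^2N(k)/k$ for all $k\ge n$. For $N=N(n)$, the function $\frac12\omega(1/N)\cos Nx$ belongs to $H^\omega$ and is orthogonal to $\widehat f_{N,n}$. Hence $R\ge c\,\omega^2(1/N(n))$.

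Next apply Lemma 4.1 with any $k\ge n$ in place of $n$ and with $\zeta=0$. Averaging over $g$ and using Jensen's inequality gives
$$R\ge\tfrac13\big\|(c\,\Omega_k-\rho)_+\big\|_2^2\ge\tfrac13\big(c\,\Omega_k-C\omega(1/k)\big)_+^2 .$$
Since $\omega(1/k)\le\omega(1/N(n))\le CR^{1/2}$, we conclude that $\Omega_k^2\le CR$. These three bounds and (15) prove our first main result.

THEOREM 4.1. *Let $\omega$ be a modulus of continuity, and let $N(n)\le n/2-1$ be a nondecreasing sequence of even natural numbers. Then for every $n$,*
$$\sup_{f\in H^\omega}\frac1{2\pi}\int_0^{2\pi}\sup_{k\ge n}E(f(x)-\widehat f_{N(k),k}(x))^2\,dx\ \asymp\ \omega^2\Big(\frac1{N(n)}\Big)+\sup_{k\ge n}\Big(\Omega_k^2+\sigma^2\frac{N(k)}k\Big),$$
*where the ratio of the two sides lies between two positive absolute constants.*

For comparison, the worst ordinary integrated mean-square error over $H^\omega$ is of order $\omega^2(1/N)+\sigma^2N/n$. This follows from (1), Jackson's theorem, the inequality $\|S_{m,n}g\|_2\le\|g\|_\infty$ and the cosine example above. So $\Omega_k^2$ is the whole cost of controlling all later sample sizes at each point. For $\omega(\delta)=K\delta^\alpha$ we have $\Omega_k\le Kk^{-\alpha}/\alpha$, and by (15) this cost is negligible.

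COROLLARY 4.1. *If $f$ is $2\pi$-periodic and Lipschitz of order $\alpha\in(0,1]$, and $N(n)\asymp n^{1/(1+2\alpha)}$, then $R_n^*(f)=O(n^{-2\alpha/(1+2\alpha)})$.*

This rate was obtained in [8, Corollary 2.1] for the prediction error at a single sample size.

**5. Almost everywhere mean-square consistency of the estimator.** Assume for the moment that $N(n)$ is nondecreasing, $N(n)\to\infty$ and $N(n)/n\to0$. Put $\ell=\limsup_n\Omega_n\in[0,\infty]$.

Let $f\in H^\omega$. By (14), $\limsup_n|S_{m(n),n}f-f|\le W+C\ell$ for each $m_0$, and $\|W\|_2\to0$ as $m_0\to\infty$. In view of (1),
$$\limsup_{n\to\infty}\mathcal E_n(x)\le C\ell^2\qquad\text{almost everywhere.} \tag{19}$$

We now construct $f\in H^\omega$ for which
$$\limsup_{n\to\infty}\mathcal E_n(x)\ge c\,\ell^2\qquad\text{almost everywhere.} \tag{20}$$
We may assume that $\ell>0$. Then $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. Otherwise subadditivity would give $\omega(\delta)\le K\delta$ for some $K$ and all $\delta$, and hence $\Omega_n\le K/n$.

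Take a subsequence along which $\Omega_n\to\ell$. From it we choose $n_1<n_2<\dots$, together with numbers $1=\delta_0>\delta_1>\dots$, by induction. Let $g_q,\rho_q$ be given by Lemma 4.1 for $n=n_q$, with the $g_q$ independent. Given $\delta_{q-1}$, take $n_q$ so large that $2\|g_q\|_\infty$ and $\|\rho_q\|_1$ are at most $2^{-q}\omega(\delta_{q-1})$. Then take $\delta_q$ so small that the Lipschitz constant of $g_q$ is at most $2^{-q}\omega(\delta)/\delta$ for all $\delta\le\delta_q$.

The modulus of continuity of $g_q$ is then at most $2^{-q}\omega(\delta)$ for $\delta\notin(\delta_q,\delta_{q-1})$, and at most $\omega(\delta)$ for all $\delta$. These intervals are disjoint, so every realization of
$$f=\frac12\sum_{q=1}^\infty g_q$$
belongs to $H^\omega$. Also $\sum_q\|\rho_q\|_1<\infty$, so $\rho_q(x)\to0$ for almost every $x$.

Fix such an $x$, and put $Y(x)=\limsup_k|S_{m(k),k}f(x)-f(x)|$. Apply Lemma 4.1(ii) to $g_q$, conditionally on the other summands. For some nonrandom $k>n_q$, the inequality
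$$|S_{m(k),k}f(x)-f(x)|\ge\tfrac12\big(c\,\Omega_{n_q}-\rho_q(x)\big)$$
holds with probability at least $1/3$. The probability that infinitely many of these events occur is also at least $1/3$. Thus $\Pr(Y(x)\ge c\ell/2)\ge1/3$.

Each $g_q$ is Lipschitz, so Jackson's theorem and (2) give $\|S_{m,k}g_q-g_q\|_\infty=O(N^{-1}\log N)$. Hence $Y(x)$ is unchanged when finitely many summands are removed from $f$. By Kolmogorov's zero-one law, the last probability equals $1$. By Fubini's theorem, almost every realization of $f$ satisfies (20).

We can now state the criterion.

THEOREM 5.1. *Let $\omega$ be a modulus of continuity, and let $N(n)\le n/2-1$ be a nondecreasing sequence of even natural numbers. The following conditions are equivalent:*

(a) *$N(n)\to\infty$, $N(n)/n\to0$ and $\displaystyle\int_{1/(nN(n))}^{1/n}\frac{\omega(t)}t\,dt\to0$;*

(b) *$R_n^*(f)\to0$ whenever $f$ is the sum of a function in $H^\omega$ and a function of bounded variation on $[0,2\pi]$;*

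(c) *for every $f\in H^\omega$, $E(f(x)-\widehat f_{N(n),n}(x))^2\to0$ for almost all $x$;*

(d) *for every $f\in H^\omega$, this convergence holds on a set of positive measure.*

*The implications* (a)⇒(b)⇒(c) *do not require $N(n)$ to be monotone.*

Proof. By (1) and the linearity of $S_{m,n}$, we have $R_n^*(f_1+f_2)\le2R_n^*(f_1)+2R_n^*(f_2)$. So (b) follows from (a) by (15) and Theorem 2.1. Since $\sup_{k\ge n}\mathcal E_k(x)$ is nonincreasing in $n$, (b) implies (c). Clearly (c) implies (d).

Assume (d). Then $N(n)/n\to0$ by (1). If $N(n)$ were bounded, it would eventually equal some constant $N$. For $f(x)=\frac12\omega(1/N)\cos Nx$ we would have $S_{m(n),n}f=0$ for large $n$, contradicting (d). Hence $N(n)\to\infty$, and (20) forces $\ell=0$. ∎

Condition (b) also covers nonperiodic functions with modulus of continuity $O(\omega)$ on $[0,2\pi]$. Such a function differs by a linear function from a constant multiple of a member of $H^\omega$.

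If $\omega(\delta)\asymp(\log(1/\delta))^{-\beta}$ for small $\delta$, then $\Omega_n\asymp(\log n)^{-\beta}\log N(n)$. This gives the following explicit form of the criterion.

COROLLARY 5.1. *Let $\omega(\delta)\asymp(\log(1/\delta))^{-\beta}$ as $\delta\to0$, where $\beta>0$. Let $N(n)$ be nondecreasing, with $N(n)\to\infty$ and $N(n)/n\to0$. The estimator is mean-square consistent almost everywhere for all $f\in H^\omega$ if and only if $\log N(n)=o((\log n)^\beta)$.*

For this class the best order of the worst integrated error is $(\log n)^{-2\beta}$, and attaining it requires $\liminf\log N(n)/\log n>0$. Thus for $\beta\le1$, every nondecreasing sequence which attains this order is inconsistent almost everywhere for some $f\in H^\omega$.

Conversely, given a sequence $N(n)\to\infty$, consider the modulus of continuity
$$\omega(\delta)=\sup_n\,(\log N(n))^{-1/2}\min(1,n^2\delta).$$
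It satisfies $\Omega_n\ge\omega(n^{-2})\log N(n)\ge(\log N(n))^{1/2}$, so (20) applies with $\ell=\infty$.

COROLLARY 5.2. *For every nondecreasing sequence of even numbers with $N(n)\to\infty$ and $N(n)/n\to0$, there is a continuous $2\pi$-periodic $f$ such that $\limsup_n\mathcal E_n(x)=\infty$ almost everywhere, although the integrated mean-square error tends to zero.*

Sufficient conditions for uniform pointwise consistency in the periodic case were given by Rafajłowicz [9], and refined estimates for the deviation of discrete Fourier sums of continuous functions by Sharapudinov [10]. The classical route to uniform convergence on $H^\omega$ is the Dini–Lipschitz condition $\omega(1/N)\log N\to0$. In the setting of Corollary 5.1 it requires $\beta>1$. Theorem 5.1 gives convergence only almost everywhere, but it provides consistent sequences $N(n)$ for every $\omega$.

For interpolation ($N+1=n$), which is not covered by Theorem 5.1, almost everywhere divergence for continuous functions goes back to Grünwald [3] and Marcinkiewicz [5]. The critical role of the modulus $1/\log(1/\delta)$ in that case is also classical; see [12, Chapter X], and [11] for arbitrary nodes. Corollary 5.2 shows that divergence persists however slowly the degree grows. We know of no earlier necessary and sufficient condition for almost everywhere convergence on $H^\omega$ when $N(n)=o(n)$.

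Finally, Jackson's theorem and (2) give $\|S_{m,n}f-S_mf\|_\infty\le C\omega(1/n)\log N$. So Carleson's theorem alone shows that $\Omega_n\to0$ may be replaced, as a sufficient condition, by $\omega(1/n)\log N(n)\to0$. That condition is not necessary. To see this, take
$$N_1=4,\qquad N_{q+1}=N_q^{N_q},\qquad n_q=N_q^2,\qquad \omega(\delta)=\sup_q\frac{\min(1,n_q\delta)}{\log N_q},$$
and let $N(n)=N_q$ for $n_q\le n<n_{q+1}$. Then $\omega(1/n_q)\log N(n_q)\ge1$ for all $q$. On the other hand, $\omega(\delta)\le(n_q\delta+1/N_q)/\log N_q$ for $\delta\le1/n_q$. Hence for $n_q\le n<n_{q+1}$,
$$\Omega_n\le\Omega(n_q,N_q)\le\frac1{\log N_q}+\frac1{N_q}\to0 ,$$
and condition (a) of Theorem 5.1 holds.
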